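# On the Local Disparity Certified by Sigmoid Fairness Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal local disparity $\mathrm{MCDP}(\epsilon)$ is the largest violation of demographic parity that persists over a window of decision thresholds. It is reduced in training through a sigmoid penalty with temperature $\tau$. Existing guarantees for such penalties have two drawbacks: (i) they let $\tau\to\infty$ or assume regular scores, and (ii) their error does not vanish with the penalty. In this work, we determine what a penalty value $\eta$ certifies at a fixed temperature. For continuous score distributions, the worst-case $\mathrm{MCDP}(\epsilon)$ has exact order $\eta^{\theta}/\sqrt{\log(1/\eta)}$. The exponent $\theta$ is an explicit ratio of elliptic integrals, close to $\frac2\pi\arcsin\tanh(\tau\epsilon/2)$ at the usual temperatures. In contrast, the penalty controls the area between the two distribution functions only logarithmically, and it does not control $\mathrm{MCDP}(0)$ at all. We also find the sharp effect of tied scores and give a certificate with an absolute constant.

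## 1 Introduction

A classifier can be fair on average and still be very unfair near some decision thresholds. To detect this, Jin, Li and Feng (2024) introduced $\mathrm{MCDP}(\epsilon)$, the largest gap between two groups' **C**umulative **D**istribution **F**unctions (CDFs) that persists throughout an $\epsilon$-neighborhood. Their training algorithm, DiffMCDP, penalizes a smoothed version of $\mathrm{MCDP}(0)$ in which indicators become sigmoids. They justify the penalty by its limit as the temperature grows. Their experiments, however, favor the moderate values $\tau=10$ and $20$.

This leaves a question: **if the penalty is small at the temperature actually used, how large can $\mathrm{MCDP}(\epsilon)$ be?**

One might expect a poor answer. Removing the sigmoid is a supersmooth deconvolution problem, and such problems usually have only logarithmic stability. The bad examples, though, oscillate quickly, whereas a continuous gap counted by $\mathrm{MCDP}(\epsilon)$ keeps one sign across a window. We show that this sign condition turns the logarithm into a power law. Thus the neighborhood, which was introduced to make the metric robust, also makes it certifiable by the penalty.

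Our contributions are the following:

- We determine, up to constant factors, the largest $\mathrm{MCDP}(\epsilon)$ compatible with a small penalty, for every temperature, window width and bound on ties.
- We give a non-asymptotic certificate with an absolute constant.
- We compare the result with the sharp rates for $\mathrm{MCDP}(0)$, $\mathrm{ABCC}$ and $\Delta\mathrm{DP}$.
- We obtain the optimal exponent for auditing local disparity from randomized decisions.

## 2 Preliminaries

### 2.1 Fairness Metrics and the Sigmoid Penalty

Let $\mu_0,\mu_1$ be the score distributions of two groups on $[0,1]$, with CDFs $F_0,F_1$. They may be population or empirical distributions. Write $\nu=\mu_0-\mu_1$ and $D=F_0-F_1$. The mean difference and the area between the CDF curves (Han et al., 2023) are
$$\Delta\mathrm{DP}=\Big|\int_0^1D(t)\,dt\Big|,\qquad \mathrm{ABCC}=\int_0^1|D(t)|\,dt .$$
The maximal local disparity is
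$$\mathrm{MCDP}(\epsilon)=\sup_{y\in[0,1]}\ \inf_{t\in[0,1],\,|t-y|\le\epsilon}|D(t)| .$$
With $\sigma_\tau(x)=1/(1+e^{-\tau x})$, the DiffMCDP penalty is
$$R_\tau=\max_{y\in[0,1]}|G(y)|,\qquad G(y)=\int\sigma_\tau(y-t)\,d\nu(t).$$

### 2.2 Discussions about Previous Guarantees

**Drawbacks of limiting guarantees.** Jin et al. (2024) show that the smoothed empirical gap converges almost everywhere to the empirical gap as $\tau\to\infty$. The scores are held fixed in this limit. In training, the temperature is fixed and the scores adapt to it.

**Drawbacks of additive guarantees.** At a single threshold, Yao et al. (2024) bound the true disparity by the surrogate plus a margin term. Ferrara et al. (2026) obtain an additive error under a density bound. Bounding the sigmoid's tails gives a similar estimate for a window. For continuous $D$,
$$\mathrm{MCDP}(\epsilon)\le R_\tau\coth(\tau\epsilon/2)+\frac{2}{e^{\tau\epsilon}-1}.$$
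This is vacuous for $\tau\epsilon\le\log3$, even when the penalty is zero.

**Summary.** These guarantees leave an error that further training cannot remove. We seek the best distribution-free bound that vanishes with the penalty.

## 3 The Proposed Certificates

For a metric $M$, define
$$\Psi_\alpha(\eta;M)=\sup\Big\{M(\mu_0,\mu_1):\ R_\tau\le\eta,\ \ \sup_t|\nu(\{t\})|\le\alpha\Big\}.$$
This is the best certificate implied by $R_\tau\le\eta$. Continuous distributions satisfy the constraint with $\alpha=0$, and all distributions satisfy it with $\alpha=1$. Samples of sizes $n_0,n_1$ without ties satisfy it with $\alpha=1/\min(n_0,n_1)$.

Throughout, $\tau>0$, $0<\epsilon<1/2$ and $L=\log(1/\eta)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\tau$ and $\epsilon$. The proofs are in Appendix A.

### 3.1 The Certification Exponent

Put $A=\cosh(\tau/2)$ and $B=\cosh(\tau\epsilon)$, and define
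$$\theta=\frac{\int_1^B w(x)\,dx}{\int_{-1}^B w(x)\,dx},\qquad w(x)=\frac1{\sqrt{(A^2-x^2)(1+x)(B-x)}} .$$
Its elementary approximation is
$$\theta_\infty=\frac2\pi\arcsin\tanh\frac{\tau\epsilon}2 .$$

**Theorem 3.1** (Properties of $\theta$). *① $\theta_\infty<\theta<1$. ② $\frac{\theta}{1-\theta}\le(1-B^2/A^2)^{-1/2}\frac{\theta_\infty}{1-\theta_\infty}$. In particular, $\theta\to\theta_\infty$ as $\tau\to\infty$ with $\tau\epsilon$ fixed.*

### 3.2 Theoretical Analysis of the Certificate

Our main result is the following.

**Theorem 3.2** (Sharp certificate). *There is $\eta_0=\eta_0(\tau,\epsilon)>0$ such that, for all $0<\eta\le\eta_0$ and $\alpha\in[0,1]$,*
$$\boxed{\ \Psi_\alpha\big(\eta;\mathrm{MCDP}(\epsilon)\big)\asymp\frac{\eta^{\theta}}{\sqrt{\log(1/\eta)}}+\min\Big\{\alpha,\frac1{\log(1/\eta)}\Big\}.\ }$$

Passing from $\theta$ to $\theta_\infty$ allows an absolute constant.

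**Theorem 3.3** (Explicit certificate). *For all $\tau\ge1$, $\eta>0$ and $\alpha\in[0,1]$,*
$$\Psi_\alpha\big(\eta;\mathrm{MCDP}(\epsilon)\big)\le\max\Big\{\alpha,\ 25\big(\eta\sinh\tfrac{\tau\epsilon}2\big)^{\theta_\infty}\Big\}.$$

**Remarks.** Neither theorem assumes a margin or a density bound. The power law holds even when the window is much narrower than the sigmoid's scale $1/\tau$. Ties matter because they let $D$ change sign without passing through zero. With unrestricted ties, the certificate falls back to $1/L$.

### 3.3 Comparison with Other Metrics

**Theorem 3.4** (Other certificates). *For sufficiently small $\eta$ and all $\alpha\in[0,1]$: ① $\Psi_\alpha(\eta;\mathrm{MCDP}(0))=1$. ② $\Psi_\alpha(\eta;\mathrm{ABCC})\asymp1/L$. ③ $\Psi_\alpha(\eta;\Delta\mathrm{DP})\asymp\sqrt\eta/L$.*

**Remarks.** Property ① is elementary, and ② is the familiar logarithmic behavior of deconvolution. We include them for comparison. If $\tau\epsilon\ge2\log(1+\sqrt2)\approx1.76$, then $\theta>1/2$. In that range, a small penalty controls the local disparity of continuous scores at a better rate than it controls their mean difference.

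### 3.4 Auditing from Randomized Decisions

Suppose an auditor may adaptively choose a group $a$ and a threshold $y\in[0,1]$. Each query returns a fresh Bernoulli variable with mean $\int\sigma_\tau(y-t)\,d\mu_a(t)$.

**Corollary 3.5** (Audit complexity). *For continuous score distributions, distinguishing demographic parity from $\mathrm{MCDP}(\epsilon)\ge m$ with error at most $1/3$ has query complexity $m^{-2/\theta+o(1)}$ as $m\to0$. Distinguishing it from $\mathrm{ABCC}\ge m$ requires at least $e^{c/m}$ queries for small $m$.*

## 4 Numerical Illustration

Table 1 evaluates $\theta_\infty$ at settings used by Jin et al. (2024). By Theorem 3.1, $\theta-\theta_\infty<10^{-4}$ in every entry.

*Table 1: The certification exponent.*

| | $\epsilon=0.01$ | $\epsilon=0.05$ | $\epsilon=0.1$ |
|---|---|---|---|
| $\tau=10$ | 0.032 | 0.158 | 0.306 |
| $\tau=20$ | 0.064 | 0.306 | 0.551 |
| $\tau=50$ | 0.158 | 0.645 | 0.896 |

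**Effect of Temperature.** The exponent is essentially a function of $\tau\epsilon$. Halving the window therefore requires doubling the temperature to keep the same rate.

## 5 Related Work

**Fairness Surrogates.** Lohaus et al. (2020) show that relaxed constraints can accept unfair classifiers. Yao et al. (2024), Khatti et al. (2025) and Ferrara et al. (2026) give guarantees for smooth surrogates at a fixed threshold. Our bounds use the fact that DiffMCDP constrains all thresholds together. We know of no earlier sharp fixed-temperature certificate for $\mathrm{MCDP}(\epsilon)$.

**Ill-Posed Inversion.** Logarithmic rates are classical in supersmooth deconvolution (Fan, 1991; Dedecker and Michel, 2013). They also hold for the closely related truncated Hilbert transform on disjoint intervals (Alaifari et al., 2016). Power laws are known for analytic continuation to interior points (Trefethen, 2020; Grabovsky and Hovsepyan, 2018), which is the mechanism behind Theorem 3.4 ③. In Theorem 3.2 the unknown lies on the boundary of the domain of analyticity, and the power law comes from the sign condition.

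**Approximation on Several Intervals.** Polynomial approximation of the sign function on two intervals has error of order $n^{-1/2}e^{-ng}$, where $g$ is the critical value of a Green function (Fuchs, 1978; Eremenko and Yuditskii, 2011). That result is the model for our rate. Our correction of periods follows the approach of Widom (1969), and the test function for Theorem 3.3 is a variant of the Dolph–Chebyshev window. Our problem also requires monotonicity across the gap, a cost measured by the penalty, and identification of the worst window.

## 6 Conclusions and Future Work

At every fixed temperature, the sigmoid penalty certifies the local disparity of continuous scores by a power law. We have found its exponent, its logarithmic correction and its dependence on ties. The optimal constants remain open. The constant in Theorem 3.3 is conservative: at $\tau=20$ and $\epsilon=0.1$, the bound is informative only for $\eta$ below about $0.002$.

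## Impact Statement

A small training penalty can hide a large disparity at an individual threshold or among tied scores. Fairness reports based on such penalties should state the temperature, the window width and the largest tie.

# Appendix

## A Proofs

Every signed measure $\nu$ on $[0,1]$ with mass zero and total variation $\|\nu\|\le2$ is a difference of probability measures: add the same multiple of Lebesgue measure to $\nu^+$ and $\nu^-$. Our examples therefore only specify $\nu$ or $D$.

### A.1 Auxiliary Lemmas

**Lemma A.1** (One sign). *Suppose $\sup_t|\nu(\{t\})|\le\alpha<m<\mathrm{MCDP}(\epsilon)$. After possibly exchanging the groups, $D\ge m$ on a closed interval of length $2\epsilon$ inside $(0,1)$.*

*Proof.* Take a window on which $|D|\ge m$. It contains neither $0$ nor $1$, since $|D(0)|\le\alpha$ and $D(1)=0$. A sign change inside it would require a jump of at least $2m$. ∎

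We next turn the penalty into a periodic convolution. Put
$$q=e^{\tau/2},\qquad k(x)=\frac1{4\cosh^2(x/2)},\qquad \kappa(x)=\frac1{4\sinh^2(x/2)} .$$
The logistic density $k$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$. Let $\mathrm{dn}$ be Jacobi's function with complementary modulus $e^{-\tau}$ and quarter periods $K,K'$. Define
$$p(z)=\frac1{q\,\mathrm{dn}(2K'z/\pi)},\qquad T=\frac{\pi K}{K'},\qquad\omega=\frac{2\pi}T .$$
The standard properties of $\mathrm{dn}$ give the following.

- $p$ is even and elliptic of order two, with periods $T$ and $2\pi i$.
- $p(z+i\pi)=-p(z)$ and $p(T/2-z)=1/p(z)$.
- Its zeros are $\pm i\pi/2$ and its poles are $T/2\pm i\pi/2$, modulo periods.
- It increases from $1/q$ to $q$ on $[0,T/2]$, and $p'$ has simple zeros at the endpoints.

Thus $t(x)=\frac12+\frac1\tau\log p(x)$ maps $[0,T/2]$ onto $[0,1]$, with $t'(x)\asymp\sin\omega x$. The differential equation of $\mathrm{dn}$ gives
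$$\tau t'=\frac{2K'}{\pi q}\sqrt{2\cosh\tau-2\cosh(\tau(2t-1))}\le\frac{2K'}\pi(1-e^{-\tau})\le1, \tag{1}$$
where we used $K'\le\frac\pi2(1-e^{-2\tau})^{-1/2}$. In particular, $T\ge2\tau$.

Let $\tilde D$ be the odd $T$-periodic function equal to $D(t(x))$ on $(0,T/2)$. Its variation per period is $2\|\nu\|\le4$.

**Lemma A.2** (Periodic form). *For $x\in[0,T/2]$, we have $(k*\tilde D)(x)=\tau t'(x)G(t(x))$. Consequently,*
$$\|k*\tilde D\|_\infty\le R_\tau\le C\sup_{0<x<T/2}\frac{|k*\tilde D(x)|}{\sin\omega x}. \tag{2}$$

*Proof.* The function $p$ is a Möbius transform of the Weierstrass function $\wp(z)=\text{const}+\sum_n\kappa(z-nT)$. The addition formula for $\wp$ gives
$$\frac{p'(z)p'(\xi)}{(p(z)-p(\xi))^2}=\wp(z-\xi)-\wp(z+\xi),$$
because the left side is unchanged by Möbius transformations of $p$. Setting $z=x+i\pi$ yields
$$\tau^2t'(x)t'(\xi)\,k\big(\tau(t(x)-t(\xi))\big)=\sum_n\big[k(x-\xi-nT)-k(x+\xi-nT)\big].$$
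Integrate against $\tilde D(\xi)$ on $(0,T/2)$, and use $G(y)=\int_0^1\tau k(\tau(y-t))D(t)\,dt$. Then (2) follows from (1) and $t'\asymp\sin\omega x$. ∎

Write $\tilde D\sim\sum_{j\ge1}b_j\sin j\omega x$ and $\gamma=\pi\omega$. Convolution with $k$ multiplies $b_j$ by $k_j=\gamma j/\sinh\gamma j$.

**Lemma A.3** (Fourier bounds). *(i) $|b_j|\le Cj^{-1}\min\{1,R_\tau e^{\gamma j}\}$. (ii) If $b_j=0$ for $j<n$, then $R_\tau\le Ce^{-\gamma n/2}$. (iii) If $R_\tau\le\eta$ and $\eta$ is small, then $\mathrm{ABCC}\le C/L$.*

*Proof.* Part (i) follows from the variation bound and from $|b_j|k_j\le2R_\tau$. For (ii), (2) gives $R_\tau\le C\sum_{j\ge n}j|b_j|k_j$.

For (iii), convolve $\tilde D$ with a Jackson kernel of degree at most $n$. This is a probability kernel with first absolute moment $O(1/n)$, so the $L^1$ error per period is at most $C/n$. By (i), the convolution is bounded by $C\eta e^{\gamma n}$. Since $t'$ is bounded, $\mathrm{ABCC}\le C/n+C\eta e^{\gamma n}$. Take $n=\lfloor L/(2\gamma)\rfloor$. ∎

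### A.2 Proof of Theorem 3.1

If the factor $(A^2-x^2)^{-1/2}$ is deleted from $w$, the substitution $1+x=(1+B)\cos^2\varphi$ turns the ratio defining $\theta$ into $\frac2\pi\arccos\sqrt{2/(1+B)}=\theta_\infty$.

The deleted factor lies between $A^{-1}$ and $(A^2-1)^{-1/2}$ on $(-1,1)$. It lies strictly between $(A^2-1)^{-1/2}$ and $(A^2-B^2)^{-1/2}$ on $(1,B)$. Both claims follow from $\theta/(1-\theta)=\int_1^Bw\big/\int_{-1}^1w$. ∎

### A.3 Proof of Theorem 3.2

We attach an exponent to each window and show that the central window has the smallest one. We then prove matching bounds.

Use the coordinate $s=e^{\tau(t-1/2)}\in X=[1/q,q]$, keeping the names $D$ and $\nu$. Put
$$E=[-q,-1/q],\qquad S(z)=\int\frac{d\nu(s)}{s-z}.$$
Then $R_\tau=\max_{z\in E}|zS(z)|$.

Let a nondegenerate closed interval $I\subset(0,1)$ have image $[a,b]$ in this coordinate. Define
$$X_1=[1/q,a],\qquad X_2=[b,q],\qquad\Omega=\hat{\mathbb C}\setminus(E\cup X_1\cup X_2).$$
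Let $u,v_1,v_2$ be the harmonic measures in $\Omega$ of the three slits $E,X_1,X_2$. Each equals $1$ on its own slit and $0$ on the others. Set
$$\theta_I=\max_{[a,b]}u,\qquad I_0=[\tfrac12-\epsilon,\tfrac12+\epsilon],$$
$$P(z)=(z^2-q^{-2})(z^2-q^2)(z-a)(z-b).$$

**Lemma A.4** (Harmonic measure). *(i) If $U$ is a real linear combination of $u,v_1,v_2$, then $2\partial_zU=Q/\sqrt P$ for a real polynomial $Q$ of degree at most one. This polynomial depends linearly on the coefficients of $U$ and continuously on $(a,b)$. For $U=u$, it has a unique zero, which lies in $(a,b)$. (ii) For $I=I_0$, we have $\theta_{I_0}=u(1)=\theta$.*

*Proof.* (i) Take $\sqrt P>0$ on $(a,b)$. This branch is single-valued off the slits and imaginary on them. Hence $\operatorname{Re}\int_a^zQ/\sqrt P$ is single-valued, harmonic in $\Omega$, constant on each slit and zero on $X_1$. This defines an injective linear map from the two-dimensional space of polynomials $Q$ to the span of $u,v_2$, so it is bijective. Its matrix consists of complete integrals that are continuous in $(a,b)$. The case of $v_1$ follows from $u+v_1+v_2=1$, and the zero comes from Rolle's theorem.

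(ii) Here $u(1/z)=u(z)$, so the unique critical point in $(a,b)$ is $1$. Moreover $u(z)=g(\frac12(z+1/z))$, where $g$ is the harmonic measure of $[-A,-1]$ in the complement of $[-A,-1]\cup[B,A]$. The argument of (i), applied to these two slits, gives $g(x)=\int_x^Bw\big/\int_{-1}^Bw$ on $(-1,B)$. ∎

Let $\ell(I)$ be the length of $t^{-1}(I)\subset[0,T/2]$.

**Lemma A.5** (Comparison of windows). *If $\ell(I)>\ell(I_0)$, then $\theta_I\ge\theta$.*

*Proof.* Consider $U=u\circ p$ on the strip $|\operatorname{Im}z|\le\pi$. It equals $1$ on the two boundary lines. On the real line it vanishes outside two gaps per period, each of length $\ell=\ell(I)$. Elsewhere in the strip it is harmonic, and its normal derivative on the gaps is zero by symmetry.

The Poisson formula for the upper half of the strip is
$$U(x+iy)=\frac y\pi+\int\frac{\sin y}{2\pi(\cosh(\xi-x)-\cos y)}\,U(\xi)\,d\xi,$$
and its kernel has mass $1-y/\pi$. For $x$ in a gap, subtract $U(x)$, divide by $y$ and let $y\downarrow0$. This gives
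$$\frac1{U(x)}=1+\mathrm{p.v.}\!\int\Big(1-\frac{U(\xi)}{U(x)}\Big)\kappa(\xi-x)\,d\xi .$$

Translate so that one gap is $(-\ell/2,\ell/2)$. Let $f$ be $U$ on that gap, extended by zero. The gaps have centers $c_{2n}=nT$ and $c_{2n+1}=nT+d$ for some $d\in(\ell,T-\ell)$. Thus $c_j-c_{-j}=jT$, and by reflection $U(c_j+\xi)=f((-1)^j\xi)$ for $|\xi|<\ell/2$. The last equation becomes
$$\frac1{f(x)}=1+\mathrm{p.v.}\!\int\Big(1-\frac{f(\xi)}{f(x)}\Big)\kappa(\xi-x)\,d\xi-\sum_{j\ne0}\int\frac{f((-1)^j\xi)}{f(x)}\,\kappa(c_j+\xi-x)\,d\xi. \tag{3}$$

Write (3) also at $-x$, substituting $(\xi,j)\mapsto(-\xi,-j)$, and average the two equations. For $j\neq0$ and $|\xi|,|x|<\ell/2$, both $c_j+\xi-x$ and $-c_{-j}+\xi-x$ have the sign of $j$. Since $\kappa$ is log-convex on each half-line,
$$\kappa(c_j+\xi-x)\,\kappa(-c_{-j}+\xi-x)\ge\kappa(jT/2+\xi-x)^2 .$$
With $g(x)=\sqrt{f(x)f(-x)}$, the arithmetic–geometric mean inequality therefore gives
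$$\frac1{g(x)}\le1+\mathrm{p.v.}\!\int\Big(1-\frac{g(\xi)}{g(x)}\Big)\kappa(\xi-x)\,d\xi-\sum_{j\ne0}\int\frac{g(\xi)}{g(x)}\,\kappa(jT/2+\xi-x)\,d\xi. \tag{4}$$

Let $f_0$ be the function $f$ for $I_0$. It is even and its gaps have centers $jT/2$, so it satisfies (4) with equality. Since $\ell(I_0)<\ell$, the ratio $f_0/g$ attains its maximum at a point $x$ with $f_0(x)>0$. At this point $g(\xi)/g(x)\ge f_0(\xi)/f_0(x)$ for all $\xi$. Comparing the two instances of (4) gives $1/g(x)\le1/f_0(x)$, so the maximum is at most $1$. Hence
$$\theta=f_0(0)\le g(0)=f(0)\le\theta_I.\qquad∎$$

**Lemma A.6** (Upper bound). *Let $I$ range over a compact family of nondegenerate closed intervals in $(0,1)$. If $D\ge m\ge0$ on $I$, then for all sufficiently large $N$,*
$$m\le CN^{-1/2}e^{-N\theta_I}(1+e^NR_\tau).$$
*The constant and the lower limit on $N$ depend only on $\tau$ and the family.*

*Proof.* We construct a test function that is positive on $[a,b]$ and oscillates on the rest of $X$. All estimates are uniform over the family by Lemma A.4(i).

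*Step 1: Correcting the periods.* The conjugate periods of $v_1,v_2$ around $X_1,X_2$ form, up to sign, their Dirichlet Gram matrix, which is invertible. We can therefore choose $|\beta_1|,|\beta_2|\le C$ so that the conjugate $U^*$ of
$$U=Nu+\beta_1v_1+\beta_2v_2$$
has periods in $2\pi\mathbb Z$. Then $\Phi=e^{U+iU^*}$ is single-valued and zero-free in $\Omega$. Normalize it to be positive on $(a,b)$, so that $\Phi(\bar z)=\overline{\Phi(z)}$. It extends continuously to each side of each slit, with modulus $e^N$ on $E$ and $e^{\beta_j}$ on $X_j$.

By Lemma A.4, $\Phi'/\Phi=NQ_N/\sqrt P$, where the coefficients of $Q_N$ differ by $O(1/N)$ from those of the polynomial for $u$. Thus $|Q_N|\ge c$ on the slits for large $N$.

Let $r(z)=(\sqrt{z+q}+\sqrt{z+1/q})^{-4}$. This function is bounded and analytic off $E$, positive on $X$, and $O(z^{-2})$ at infinity. Along either side of a slit, $r\sqrt P/Q_N$ is bounded and has bounded variation. Integration by parts on any subinterval $J$ of such a side gives
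$$\Big|\int_J\Phi r\,dz\Big|=\frac1N\Big|\int_J\frac{r\sqrt P}{Q_N}\,d\Phi\Big|\le\frac CN\max_J|\Phi|. \tag{5}$$

*Step 2: Removing two slits.* The function $W_j=\Phi+e^{2\beta_j}/\Phi$ has boundary value $2\operatorname{Re}\Phi$ from both sides of $X_j$. By Morera's theorem it is analytic across $X_j$.

Choose disjoint circles $\Gamma_j$ centered on the real axis, each enclosing only the slit $X_j$ and staying at distance at least $c$ from all slits. Set
$$\Xi(z)=\sum_{j=1}^2\frac1{2\pi i}\oint_{\Gamma_j}\frac{e^{2\beta_j}}{\Phi(\zeta)(\zeta-z)}\,d\zeta .$$
Near the circles $u\ge c$. Moving a contour slightly when $z$ is close to it, we obtain $|\Xi|\le Ce^{-cN}$ everywhere off the circles.

Define $F=W_j-\Xi$ inside $\Gamma_j$, and $F=\Phi-\Xi$ outside both circles. The jump of $\Xi$ across $\Gamma_j$ is $e^{2\beta_j}/\Phi$, so $F$ is analytic on $\hat{\mathbb C}\setminus E$. It is real on $X$, and $F\ge\Phi-|\Xi|\ge ce^{Nu}$ on $(a,b)$.

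*Step 3: Three estimates.* The function $u$ has bounded second derivative near its maximum on $[a,b]$. Hence
$$\int_a^bDFr\,ds\ge cm\,N^{-1/2}e^{N\theta_I}. \tag{6}$$

By (5), the integral of $Fr$ over any subinterval of $X_j$ is $O(1/N)$. Since $|D|\le1$ and $\|\nu\|\le2$, integration by parts gives
$$\Big|\int_{X_1\cup X_2}DFr\,ds\Big|\le\frac CN. \tag{7}$$

Since $Fr=O(z^{-2})$, it has a bounded analytic primitive $H$ on $\hat{\mathbb C}\setminus E$. By (5) and the maximum principle, we may choose $H$ with $|H|\le Ce^N/N$. Cauchy's formula and $\nu(X)=0$ give
$$-\int_XDFr\,ds=\int H\,d\nu=\frac1{2\pi i}\oint H(z)S(z)\,dz,$$
where the contour surrounds $E$. Shrinking it to $E$, where $|S|\le qR_\tau$, gives
$$\Big|\int_XDFr\,ds\Big|\le\frac{Ce^NR_\tau}N. \tag{8}$$
Combining (6), (7) and (8) proves the lemma. ∎

**Lemma A.7** (Lower bound). *For small $\eta$, there are distributions with densities such that $R_\tau\le\eta$ and $\mathrm{MCDP}(\epsilon)\ge c\eta^\theta/\sqrt L$.*

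*Proof.* Take $I=I_0$. By the symmetry $z\mapsto1/z$, the conjugate periods of $u$ around $X_1$ and $X_2$ are equal. We can thus choose $N\in[L,L+C]$ so that $\Phi=e^{N(u+iu^*)}$ is single-valued, with $\Phi(1)>0$.

As in Step 2, $V=\Phi^{-1}+e^{-2N}\Phi$ is analytic across $E$. Also $|V|\le2e^{-Nu}$. Put
$$\rho(z)=\big[(z-1/q)(z-a)(z-b)(z-q)\big]^{-1/2},\qquad\rho(1)>0 .$$
The product $V\rho$ is analytic off $X_1\cup X_2$, symmetric under conjugation, and $O(z^{-2})$ at infinity. By Cauchy's formula it is the transform $S$ of the real measure
$$d\nu(s)=\pi^{-1}\operatorname{Im}(V\rho)(s+i0)\,ds$$
on $X_1\cup X_2$. This measure has mass zero, $\|\nu\|\le C$ and $R_\tau\le Ce^{-N}$.

On $[a,b]$, the gap $D$ is the constant $\nu(X_1)$. We compute it by integrating $S$ around the unit circle, which separates $X_1$ from $X_2$. Since $u(1/\bar z)=u(z)$, the conjugate $u^*$ is constant along the arc $\{e^{iy}:|y|<\pi\}$. Thus $\Phi=e^{Nu}$ and $V\ge e^{-Nu}$ there. Also $u(e^{iy})\le\theta+Cy^2$ by evenness. Therefore
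$$|\nu(X_1)|=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{V(e^{iy})\,dy}{\sqrt{(A-\cos y)(B-\cos y)}}\ge\frac{ce^{-N\theta}}{\sqrt N}.$$
Multiplying $\nu$ by a small constant makes $\|\nu\|\le2$ and $R_\tau\le\eta$. ∎

*Proof of Theorem 3.2.* **Upper bound.** By (1), $1/t'$ is strictly increasing in $|t-\frac12|$. Hence $I_0$ uniquely minimizes $\ell$ among intervals of length $2\epsilon$ in $[0,1]$. Choose a small $\delta>0$ with $\ell([\delta,2\epsilon])>\ell(I_0)$.

Consider the compact family consisting of $[\delta,2\epsilon]$, $[1-2\epsilon,1-\delta]$, and all intervals of length $2\epsilon$ in $[\delta,1-\delta]$. Every interval of length $2\epsilon$ in $[0,1]$ contains a member. Every member has $\theta_I\ge\theta$ by Lemmas A.4 and A.5.

If $\mathrm{MCDP}(\epsilon)>\alpha$, then Lemmas A.1 and A.6 with $N=L$ give $\mathrm{MCDP}(\epsilon)\le C\eta^\theta/\sqrt L$. Otherwise, $\epsilon\,\mathrm{MCDP}(\epsilon)\le\mathrm{ABCC}$ and Lemma A.3(iii) give $\mathrm{MCDP}(\epsilon)\le\min\{\alpha,C/L\}$.

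**Lower bound.** Lemma A.7 supplies the first term. For the second, take
$$\tilde D=m\operatorname{sign}(\sin n\omega x),\qquad m=\min\{\alpha/2,1/n\},\qquad n=\lceil CL\rceil,$$
with $D$ right-continuous. Then $\|\nu\|=2mn\le2$, all jumps are at most $\alpha$, and $\mathrm{MCDP}(\epsilon)=m$. Lemma A.3(ii) gives $R_\tau\le\eta$. ∎

### A.4 Proof of Theorem 3.3

Let $h=\tau\epsilon$. By Lemma A.1, (1) and (2), it suffices to bound $m$ when a translate of $\tilde D$, still denoted $\tilde D$, satisfies $\tilde D\ge m$ on $[-h,h]$ and $\|k*\tilde D\|_\infty\le\eta$. Put
$$b=\cosh\frac h2,\qquad\varphi_0=\arccos\frac1b=\frac{\pi\theta_\infty}2,\qquad e^{-N\pi/2}=\eta\sinh\frac h2 .$$
The claim is $m\le25e^{-N\varphi_0}$. Since $25e^{-3}>1$, we may assume $N\varphi_0\ge3$. Define
$$\psi(z)=\frac{\sinh N\varphi}{\sin\varphi},\qquad\text{where }\cos\varphi=\frac{\cosh(z/2)}b .$$
The quotient is even in $\varphi$, so it is an analytic function of $\cos\varphi$ off $(-\infty,-1]$. Thus $\psi$ is even and analytic on $|\operatorname{Im}z|\le\pi$, where it is $O(e^{-|\operatorname{Re}z|/2})$.

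*Inside the window.* Here $\psi>0$. Using $\sin^2\varphi_0-\sin^2\varphi\le2(\varphi_0-\varphi)\sin\varphi_0$, we get
$$\int_{-h}^h\psi=4\int_0^{\varphi_0}\frac{\sinh N\varphi\ d\varphi}{\sqrt{\sin^2\varphi_0-\sin^2\varphi}}\ge\frac{\sqrt2(1-e^{-2})e^{N\varphi_0}}{\sqrt{N\sin\varphi_0}}\int_0^2\frac{e^{-v}}{\sqrt v}\,dv\ge\frac{2e^{N\varphi_0}}{\sqrt{N\sin\varphi_0}} .$$

*Outside the window.* For $x>h$, substitute $\cosh(x/2)=b\cosh v$. Then $\psi\,dx=2b\sin(Nv)\,dv/\sinh(x/2)$. The amplitude is decreasing, so the second mean value theorem gives
$$\Big|\int_x^\infty\psi\Big|\le\frac{4b}{N\sinh(x/2)}\le\frac{4e^{-(x-h)/2}}{N\sin\varphi_0}.$$
We have $|\tilde D|\le1$, variation at most $4$ per period, and $T\ge2$. Integration by parts on both tails yields
$$\Big|\int_{|x|>h}\psi\tilde D\Big|\le\frac8{N\sin\varphi_0}\Big(1+\frac4{1-e^{-1}}\Big)\le\frac{59}{N\sin\varphi_0}.$$

*The whole line.* Let $\lambda(x)=\frac1{2\pi}\int_{-\pi}^\pi\psi(x+iy)\,dy$. Taking Fourier transforms shows that $\psi=k*\lambda$. Moreover, $\lambda$ is even and $\lambda'(x)=\pi^{-1}\operatorname{Im}\psi(x+i\pi)$. At $z=x+i\pi$ we have $\varphi=\pi/2-iv$, where $\sinh(x/2)=b\sinh v$. Hence
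$$\lambda'(x)\,dx=-\frac{2b\cosh(N\pi/2)}{\pi\cosh(x/2)}\sin(Nv)\,dv .$$
The second mean value theorem gives $|\lambda(x)|\le4be^{N\pi/2}/(\pi N\cosh(x/2))$. Therefore
$$\Big|\int\psi\tilde D\Big|\le\eta\|\lambda\|_1\le\frac{8b\eta e^{N\pi/2}}N=\frac8{N\sin\varphi_0}.$$

Combining the three estimates with $N\sin\varphi_0\ge2N\varphi_0/\pi\ge6/\pi$ gives
$$m\le\frac{67\,e^{-N\varphi_0}}{2\sqrt{N\sin\varphi_0}}\le25e^{-N\varphi_0}.\qquad∎$$

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* ① Take uniform distributions on $[0,\delta]$ and $[\delta,2\delta]$. Then $\mathrm{MCDP}(0)=1$ and $R_\tau\le\tau\delta/4$.

② The upper bound is Lemma A.3(iii). For the lower bound, take $\tilde D=n^{-1}\sin n\omega x$ with $n=\lceil CL\rceil$. Then $\|\nu\|=2$ and $\mathrm{ABCC}\ge c/n$, while $R_\tau\le\eta$ by Lemma A.3(ii).

③ The function $\tau t'=p'/p$ has periods $T$ and $i\pi$, with residue $1$ at $i\pi/2$ and residue $-1$ at $T/2+i\pi/2$. Integrating $e^{ij\omega z}p'/p$ around a period rectangle shows that $\int_0^{T/2}t'\sin j\omega x\,dx$ equals $\pi/(\tau\sinh(\gamma j/2))$ for odd $j$ and $0$ for even $j$. Thus
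$$\Delta\mathrm{DP}=\frac\pi\tau\Big|\sum_{j\text{ odd}}\frac{b_j}{\sinh(\gamma j/2)}\Big|. \tag{9}$$
By Lemma A.3(i), this is at most $C\sum_jj^{-1}\min\{e^{-\gamma j/2},\eta e^{\gamma j/2}\}\le C\sqrt\eta/L$.

Conversely, take an even $n=L/\gamma+O(1)$, and let the only nonzero coefficients be $b_{n\pm1}=\pm c\eta/k_{n\pm1}$. Then $k*\tilde D=2c\eta\sin\omega x\cos n\omega x$. For small $c$, we have $\|\nu\|\le2$, and $R_\tau\le\eta$ by (2). The two terms of (9) have order $\sqrt\eta/L$, and the ratio of their magnitudes tends to $e^\gamma\ne1$. Their difference therefore has the same order. ∎

*Proof of Corollary 3.5.* By Theorem 3.2, $\mathrm{MCDP}(\epsilon)\ge m$ implies $R_\tau\ge\eta:=cm^{1/\theta}$. The function $G$ is analytic and bounded by $2$ on $|\operatorname{Im}y|\le\pi/(2\tau)$. Interpolation at $n$ Chebyshev nodes $y_i$ of $[0,1]$ therefore gives
$$R_\tau\le C\log n\,\max_i|G(y_i)|+Ce^{-cn}.$$
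With $n=\lceil CL\rceil$, some node has $|G(y_i)|\ge c\eta/\log L$. Under parity, $G=0$. By Hoeffding's inequality, $\eta^{-2}L^{O(1)}$ queries distinguish the two cases.

For the lower bound, Lemma A.7 gives a pair with $\mathrm{MCDP}(\epsilon)\ge m$ and $R_\tau\le m^{1/\theta-o(1)}$. Compare it with the fair pair $(\mu_1,\mu_1)$. All response probabilities lie in $[\sigma_\tau(-1),\sigma_\tau(1)]$, so each query contributes at most $CR_\tau^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality then require $cR_\tau^{-2}$ queries. For $\mathrm{ABCC}$, use the example in ②, which has $\mathrm{ABCC}\ge m$ and $R_\tau\le e^{-c/m}$. ∎
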